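# Partitioning as Tikhonov Regularization: Risk Equivalence for Distributed Kernel Interpolation under a Leverage Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** By Schaback's uncertainty relation, accuracy and stability compete in kernel interpolation. The usual remedy for noisy data is Tikhonov regularization. Lin, Sun and Wang proposed instead to split the data, interpolate on each block, and average. We prove that the two remedies are equivalent under a condition on leverage scores. Let $C_0$ be a suitable absolute constant, $N$ the sample size, and $m\le N/C_0$ a power of two. Suppose that all leverage scores are at most $1/(C_0m)$ at the regularization parameter $\lambda$, and at least $C_0/m$ at $\lambda/A$. Then the sites can be split into $m$ blocks so that, for every target function and every level of white noise, the mean square errors of the two methods at the sites agree within the factor $36A^2$. For random sites, an analogous condition gives the upper comparison in $L^2$ on an event of high probability. This covers Sobolev and mixed smoothness kernels, and a range of parameters for the Gaussian kernel on high-dimensional spheres, with constants independent of the dimension in the last case. The main tool is a theorem of Kadison–Singer type that makes every block both a sampling set and an interpolating set. It is an existence result. A one-pass randomized algorithm finds the partition when $C_0$ is replaced by a logarithm.

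## 1. Introduction

Fitting noisy scattered data, on a sphere or on a more general domain $\mathcal X$, is a basic task in geophysics and in learning theory. We consider data $D=\{(x_i,y_i)\}_{i=1}^N$ of the form

$$
y_i=f^*(x_i)+\varepsilon_i,\qquad i=1,\dots,N. \tag{1.1}
$$

Given the sites, the $\varepsilon_i$ are centered and uncorrelated, with common variance $\sigma^2$.

Let $\phi$ be a real positive semidefinite kernel on $\mathcal X$ with native space $\mathcal N_\phi$. Write $\phi_x=\phi(x,\cdot)$ and $\Phi=(\phi(x_i,x_k))_{i,k}$. Minimal norm interpolation uses the coefficients $\Phi^{-1}y$. Schaback [22] showed that its error can be small only if the kernel matrix has small eigenvalues. For noisy data one therefore uses Tikhonov regularization [10, 12, 14]:

$$
f_{D,\lambda}=\arg\min_{f\in\mathcal N_\phi}\ \frac1N\sum_{i=1}^N(f(x_i)-y_i)^2+\lambda\|f\|_\phi^2. \tag{1.2}
$$

Lin, Sun and Wang [15] introduced an alternative with no penalty, *distributed kernel interpolation* (DKI), which averages the interpolants of disjoint blocks of data. They treat kernels of Sobolev order $\gamma$ on $\mathbb S^d$ and sites that decompose into quasi-uniform blocks. For $f^*\in\mathcal N_\phi$ they obtain a squared error of order $N^{-2\gamma/(6\gamma+d+2)}$, whereas (1.2) attains $N^{-2\gamma/(2\gamma+d)}$. They also test the Gaussian kernel on $\mathbb S^{50}$, which their theory does not cover. Their work raises the question of whether partitioning can do everything that regularization does.

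We answer this question affirmatively under the leverage condition in the abstract, which involves no geometry. For a suitable partition, DKI is *exactly* Tikhonov regularization applied to a bounded linear transform of the data. The two methods have comparable risks at the sites for each individual target, with no smoothness assumption. The variance of every linear functional of DKI is bounded by a multiple of its Tikhonov counterpart. A noise-free comparison with weighted Tikhonov schemes holds for every invertible kernel matrix.

The closest statistical results are of three kinds.

- Averages of linear interpolators have been related to ridge regression in proportional asymptotics [21], and studied on disjoint blocks in [18]. These analyses make distributional assumptions on the features that common kernels violate; see [3].
- The expected interpolant on a determinantal random subset is a ridge estimator; see [23] and its references. That identity averages over overlapping subsets and does not control the noise of a partition.
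- Divide-and-conquer schemes with optimal rates [10, 14, 27] regularize each block.

The closest analytic results treat sampling and interpolation separately. The theorem of Marcus, Spielman and Srivastava [16] gives small sampling sets [9, 19]. It also gives partitions into Riesz sequences [7], even for several systems at once [6]. Spanning and linear independence, without bounds, are combined in [5]. For special Sobolev kernels, quasi-uniformity gives stable Lagrange bases [11]. We need one partition whose blocks all satisfy both kinds of bounds. To our knowledge, Theorem 4.6, which provides it, and the resulting risk equivalence are new.

Section 2 expresses the two sides of the uncertainty relation as properties of a partition. Section 3 states the main results. Section 4 develops the partition theorems, and Section 5 contains the remaining proofs. Section 6 verifies the hypotheses for kernels on spheres.

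## 2. Uncertainty Relation and Leverage Scores

We write $\preceq$ for the order of self-adjoint operators, $X_S$ for a principal submatrix, and $[N]=\{1,\dots,N\}$. A *weight* is a positive diagonal matrix $W=\operatorname{diag}(w_i)$. Put

$$
L_W=\sum_i w_i\,\phi_{x_i}\otimes\phi_{x_i},\qquad |f|_W^2=\sum_iw_if(x_i)^2,\qquad \|f\|_{\phi,W}^2=|f|_W^2+\|f\|_\phi^2 .
$$

In discrete norms, and as inputs of estimators, functions are identified with their vectors of values at the sites.

The minimizer of $|f-y|_W^2+\|f\|_\phi^2$ is

$$
\mathcal T_Wy=(L_W+I)^{-1}\sum_iw_iy_i\phi_{x_i}=\sum_i\big[(\Phi+W^{-1})^{-1}y\big]_i\,\phi_{x_i}. \tag{2.1}
$$

The weight $W_\lambda=I/(N\lambda)$ gives (1.2). For $f\in\mathcal N_\phi$, the noise-free error is $f-\mathcal T_Wf=(L_W+I)^{-1}f$.

Let $K_W=W^{1/2}\Phi W^{1/2}$ and $P_W=K_W(K_W+I)^{-1}$. The *leverage scores* are

$$
\ell_i(W)=(P_W)_{ii}=\big[\Phi(\Phi+W^{-1})^{-1}\big]_{ii}=w_i\langle\phi_{x_i},(L_W+I)^{-1}\phi_{x_i}\rangle_\phi. \tag{2.2}
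$$

Their sum is the number of degrees of freedom of $\mathcal T_W$. A standard scaling argument shows that they can be prescribed.

**Lemma 2.1.** *If $\Phi$ is invertible and $0<t<1$, there is a weight $W$ with $\ell_i(W)=t$ for all $i$.*

For a partition $S_1,\dots,S_m$ of $[N]$, set

$$
\theta_j=|S_j|/N,\qquad \Phi_j=\Phi_{S_j},\qquad |f|_j^2=m\sum_{i\in S_j}w_if(x_i)^2 .
$$

**Definition 2.2.** The partition is *$(W,W')$-balanced* if, for all $j$ and all $f\in\mathcal N_\phi$,

$$
\frac1{2m}\le\theta_j\le\frac2m, \tag{B0}
$$

$$
\tfrac12\|f\|_{\phi,W}^2\le|f|_j^2+\|f\|_\phi^2\le2\|f\|_{\phi,W}^2, \tag{B1}
$$

$$
\bigoplus_{j=1}^m\theta_j^{-1}\Phi_j\ \succeq\ \Phi+(W')^{-1}. \tag{B2}
$$

Condition (B1) expresses accuracy. It gives

$$
\|h\|_{\phi,W}^2\le2\|h\|_\phi^2\quad\text{whenever $h\in\mathcal N_\phi$ vanishes on one block}. \tag{2.3}
$$

Condition (B2) expresses stability. Its diagonal blocks give

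$$
\Phi_j\succeq\theta_j\,(W'_{S_j})^{-1}. \tag{2.4}
$$

In particular, each $\Phi_j$ is invertible, even if $\Phi$ is not.

For $W=W_\lambda$ and $W'=W_\mu$, these statements take a familiar form. Interpolating $f$ on any one block gives mean square error at most $\lambda\|f\|_\phi^2$ over all sites, and $\sigma_{\min}(\Phi_j)\ge\mu|S_j|$. Adding sites to a block helps the first property and hurts the second.

The next proposition explains why leverage scores enter.

**Proposition 2.3.** *If a $(W,AW)$-balanced partition into $m$ blocks exists, where $A\ge1$, then $1/(6Am)\le\ell_i(W)\le2/m$ for all $i$.*

## 3. Distributed Kernel Interpolation

We use the estimator of [15] and change only the rule for splitting.

- *Step 1.* Choose a balanced partition, using only the sites.
- *Step 2.* Compute the minimal norm interpolant $\mathcal I_jy$ of the data in block $S_j$.
- *Step 3.* Return $\overline f_D=\overline{\mathcal I}y=\sum_j\theta_j\mathcal I_jy$.

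**Theorem 3.1.** *There is an absolute constant $C_0\ge2$ with the following property. Let $m\le N/C_0$ be a power of two, and let $W,W'$ be weights with*

$$
\max_i\ell_i(W)\le\frac1{C_0m},\qquad \min_i\ell_i(W')\ge\frac{C_0}m. \tag{3.1}
$$

*Then a $(W,W')$-balanced partition into $m$ blocks exists.*

For fixed sites, define the risk $\mathcal R(\hat f)=\mathbf E\,\frac1N\sum_i(\hat f(x_i)-f^*(x_i))^2$.

**Theorem 3.2.** *Let the partition be $(W,W')$-balanced, with $W'\preceq AW$ and $A\ge1$.*

*(i) There is a matrix $\Xi$ such that $\overline{\mathcal I}y=\mathcal T_W(\Xi y)$ and $|\Xi y|_W\le5A|y|_W$ for all $y\in\mathbb R^N$.*

*(ii) For all $y\in\mathbb R^N$,*

$$
\frac1{2A}\,|y-\mathcal T_Wy|_W\le|y-\overline{\mathcal I}y|_W\le6\sqrt A\,|y-\mathcal T_Wy|_W .
$$

*(iii) If $W=W_\lambda$, then for every function $f^*$ and every $\sigma\ge0$,*

$$
\frac1{36A^2}\,\mathcal R(f_{D,\lambda})\le\mathcal R(\overline f_D)\le36A^2\,\mathcal R(f_{D,\lambda}). \tag{3.2}
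$$

*Moreover, every linear functional $F$ on $\mathcal N_\phi$ satisfies*

$$
\operatorname{Var}F(\overline f_D)\le25A^2\operatorname{Var}F(f_{D,\lambda}). \tag{3.3}
$$

The choice $W'=W_{\lambda/A}$ gives the statement in the abstract. For Gaussian noise, (3.3) and Anderson's inequality [2] also transfer uncertainty bounds. If a symmetric convex set contains $f_{D,\lambda}-\mathbf Ef_{D,\lambda}$ with a given probability, then its dilate by $5A$ contains $\overline f_D-\mathbf E\overline f_D$ with at least that probability.

The next statement needs no regularity of the kernel or the sites. Let $G_j$ be the orthogonal projection of $\mathcal N_\phi$ onto $\operatorname{span}\{\phi_{x_i}:i\in S_j\}$. Then $\overline G=\sum_j\theta_jG_j$ is noise-free DKI.

**Corollary 3.3.** *Let $\Phi$ be invertible, and let $m$ be a power of two with $C_0<m\le N/C_0$. There are weights $W,W'$, with $N/(C_0m)$ and $C_0N/m$ degrees of freedom respectively, and a partition satisfying (B0), such that*

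$$
(L_{W'}+I)^{-1}\preceq I-\overline G\preceq2(L_W+I)^{-1}. \tag{3.4}
$$

We turn to the error away from the sites. Let $\rho$ be a probability measure on $\mathcal X$, with $L^2$ norm $\|\cdot\|_\rho$. Assume that $\phi$ is bounded and measurable and that $\mathcal N_\phi$ is separable. Define

$$
L_\phi=\int\phi_x\otimes\phi_x\,d\rho(x),\qquad L_D=\frac1N\sum_i\phi_{x_i}\otimes\phi_{x_i},
$$

$$
n_x(t)=\langle\phi_x,(L_\phi+tI)^{-1}\phi_x\rangle_\phi,\qquad n(t)=\int n_x(t)\,d\rho(x)=\operatorname{tr}L_\phi(L_\phi+tI)^{-1}.
$$

**Theorem 3.4.** *Let $A,b\ge1$, $\lambda>0$ and $\mu=\lambda/A$. Assume that $n(\lambda)\ge1$ and*

$$
b^{-1}n(t)\le n_x(t)\le b\,n(t)\quad(x\in\mathcal X,\ t\in\{\lambda,\mu\}),\qquad n(\mu)\ge8b^2C_0^2\,n(\lambda). \tag{3.5}
$$

*Let $\mathcal E$ be the condition $\frac12(L_\phi+\mu I)\preceq L_D+\mu I\preceq2(L_\phi+\mu I)$ on the sites. Let $m$ be the largest power of two not exceeding $N/(2bC_0n(\lambda))$.*

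*(i) If $\mathcal E$ holds, a $(W_\lambda,W_\mu)$-balanced partition into $m$ blocks exists. For any such partition and any $f^*\in\mathcal N_\phi$,*

$$
\mathbf E\|\overline f_D-f^*\|_\rho^2\le4\lambda\|f^*\|_\phi^2+48A\sigma^2/m .
$$

*(ii) Let the sites be independent with law $\rho$. Suppose that $0<\delta\le1/2$ and $N\ge10\,b\,n(\mu)\log(14n(\mu)/\delta)$. Then $\mathbf P(\mathcal E)\ge1-\delta$. With the partition from (i), every $f^*\in L^2(\rho)$ satisfies*

$$
\mathbf E\big[\|\overline f_D-f^*\|_\rho^2\,\big|\,\mathcal E\big]\le400A^2\,\mathbf E\big[\|f_{D,\lambda}-f^*\|_\rho^2\,\big|\,\mathcal E\big]. \tag{3.6}
$$

*The left side is also at most $200A\big(\|f^*-f_\lambda\|_\rho^2+\sigma^2/m\big)$, where $f_\lambda$ minimizes $\|f-f^*\|_\rho^2+\lambda\|f\|_\phi^2$.*

The blocks have size of order $b\,n(\lambda)$. Once the partition is known, Step 2 therefore costs $O(Nb^2n(\lambda)^2)$ operations.

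Theorem 3.1 does not supply an efficient algorithm. The following rule does, at the price of a logarithm. It resembles the select-and-judge procedure of [15], but it judges by correlations in place of distances.

**Theorem 3.5.** *Let $0<\delta<1$ and $\Gamma=8\cdot10^4\log(16N^2/\delta)$. Let $m\le N/\Gamma$ be a positive integer, assume (3.1) with $\Gamma$ in place of $C_0$, and put $P=P_{W'}$. Start with $m$ empty blocks. For $k=1,\dots,N$, put $k$ into a block chosen uniformly among those that satisfy*

$$
\sum_{i\in S_j}\frac{P_{ik}^2}{P_{ii}P_{kk}}\le\frac{20}\Gamma. \tag{3.7}
$$

*Such a block always exists, and the final partition is $(W,W')$-balanced with probability at least $1-\delta$.*

**Remark 3.6.** The rule takes $O(N^2)$ operations once $P$ is known. The proof uses only that $0\preceq P\preceq I$, $P\preceq K_{W'}$ and $P_{ii}\ge\Gamma/m$. For $W'=W_\mu$, on $\mathcal E$, the matrix

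$$
P_{ik}=\langle\phi_{x_i},(L_\phi+\mu I)^{-1}\phi_{x_k}\rangle_\phi/(2N)
$$

has the first two properties, and its diagonal is $n_{x_i}(\mu)/(2N)$. For a zonal kernel on the sphere with the uniform measure, it comes from the zonal kernel with coefficients $\hat\phi_k/(\hat\phi_k+\mu)$. No large matrix then needs to be inverted.

**Remark 3.7.** Our constants are far too large for numerical use. Also, $A$ is not bounded for kernels with very fast spectral decay, such as the Gaussian in fixed dimension as $\lambda\to0$. Corollary 3.3 still applies to them, but we claim no uniform risk equivalence. There is a known obstruction in the related polynomial problem. Balls have no Riesz bases of exponentials [20, 26], which excludes uniformly stable polynomial interpolation on $\mathbb S^d$ for $d\ge2$ [13].

## 4. Operator Differences via Balanced Pavings

Call a finite family $(V_i)_{i\in J}$ of positive semidefinite matrices *$\nu$-small* if

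$$
\sum_{i\in J}V_i\preceq I,\qquad \operatorname{tr}V_i\le\nu\quad(i\in J).
$$

Write $V(S)=\sum_{i\in S}V_i$. The termwise direct sum of a $\nu$-small family and a $\nu'$-small family is $(\nu+\nu')$-small.

### 4.1. Rounding and halving

We use two known results. The first is due to Marcus, Spielman and Srivastava [16] for rank one. The general case is due to Cohen, Brändén [8] and Bownik; we use the statement in [6, Theorem 1.1].

**Lemma 4.1.** *Let $X_i$ be finitely many independent positive semidefinite random matrices, each taking finitely many values. Suppose that $\sum_i\mathbf EX_i\preceq I$ and $\mathbf E\operatorname{tr}X_i\le\nu$. Then $\|\sum_iX_i\|\le(1+\sqrt\nu)^2$ with positive probability.*

**Lemma 4.2** (paving theorem [16]). *For each $\epsilon>0$ there is an integer $r$ such that every symmetric matrix $H$ with zero diagonal admits a partition of its indices into sets $E_1,\dots,E_r$ with $\|H_{E_a}\|\le\epsilon\|H\|$.*

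The next two lemmas are routine consequences of Lemma 4.1. The first is of Lyapunov type, as in [1]. The second uses the halving argument of [19].

**Lemma 4.3.** *Let $(V_i)_{i\in J}$ be $\nu$-small, and let $(p_{is})_{s=1}^M$ be a probability vector for each $i$. There is a partition $J_1,\dots,J_M$ of $J$ such that $p_{is}>0$ whenever $i\in J_s$, and*

$$
\Big\|V(J_s)-\sum_ip_{is}V_i\Big\|\le3M\sqrt\nu\qquad(1\le s\le M).
$$

*Proof.* The claim is trivial for $\nu>1$, so let $\nu\le1$. Independently for each $i$, let $X_i$ be block diagonal with $M$ blocks. With probability $p_{is}$ it has $V_i$ in block $s$ and zeros elsewhere.

Put $Y=\sum_i\mathbf EX_i\preceq I$. Adjoin $k$ deterministic copies of $(I-Y)/k$, with $k$ so large that their traces are at most $\nu$. Lemma 4.1 gives an outcome with $\sum_iX_i-Y\preceq3\sqrt\nu\,I$, where the sum is over the original indices. The $M$ diagonal blocks of this difference add up to zero. Hence each is also at least $-3(M-1)\sqrt\nu\,I$. ∎

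**Lemma 4.4.** *Let $(V_i)_{i\in J}$ be $\nu$-small, and let $q$ be a power of two with $42\sqrt{q\nu}\le1$. Then $J$ splits into $q$ sets $S$ with $\|qV(S)-V(J)\|\le42\sqrt{q\nu}$.*

*Proof.* We pass from $q$ to $2q$. On each of the $q$ parts $S$, the family $(\frac q2V_i)$ is $\frac{q\nu}2$-small. Lemma 4.3 with equal probabilities splits $S$ into two sets $S'$ with

$$
\|2qV(S')-qV(S)\|\le24\sqrt{q\nu/2}\le17\sqrt{q\nu}.
$$

The induction closes because $42+17\le42\sqrt2$. ∎

### 4.2. Pavings that divide a second family evenly

A paving need not preserve any sampling property. Applying Lemma 4.1 to a direct sum does not fix this, because the large traces in the paving problem spoil the error bound for the small family. The next proposition overcomes this difficulty.

**Proposition 4.5.** *For each $\epsilon\in(0,1)$ there are $\nu>0$ and a power of two $R\ge32/\epsilon^2$ with the following property. Let $H$ be a symmetric matrix indexed by $J$, with zero diagonal and $\|H\|\le1$. Let $(V_i)_{i\in J}$ be $\nu$-small. Then $J$ splits into $R$ sets $S$ with*

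$$
\|H_S\|\le\epsilon,\qquad\|RV(S)-V(J)\|\le\epsilon .
$$

*Proof.* Take $r$ from Lemma 4.2 for $\epsilon/2$. Choose powers of two $Q$ and $M$, and then $\nu>0$, so that

$$
Q\ge32r/\epsilon^2,\qquad M^{1/4}\ge20Q^2/\epsilon,\qquad 3rM\sqrt{2\nu}\le M^{-3/2}.
$$

We prove the claim with $R=QM$.

*Step 1: an ordering.* Let $E_1,\dots,E_r$ be a partition with $\|H_{E_a}\|\le\epsilon/2$. Put $T_{ik}=H_{ik}$ if the class of $i$ strictly precedes the class of $k$, and $T_{ik}=0$ otherwise. Then

$$
H=H_0+T+T^\top,\qquad\|H_0\|\le\epsilon/2 .
$$

Each of the $r$ block columns of $T$ is a submatrix of $H$ padded with zeros. Hence $\|T\|^2\le r$.

*Step 2: a coloring with short columns.* Introduce the auxiliary family

$$
U_i=\sum_kH_{ik}^2V_k .
$$

Rows and columns of $H$ have length at most one, so $(U_i)$ is $\nu$-small.

We form color classes $J_1,\dots,J_M$ by coloring $E_1,\dots,E_r$ in turn. When the class of $k$ is reached, the numbers

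$$
\beta_{ks}=\sum_{i\in J_s}T_{ik}^2
$$

are already determined, and $\sum_s\beta_{ks}\le1$. Call color $s$ admissible for $k$ if $\beta_{ks}\le M^{-1/2}$. Fewer than $M^{1/2}$ colors are inadmissible. The uniform distribution $(p_{ks})_s$ on the admissible colors therefore satisfies

$$
1-M^{1/2}\beta_{ks}\le Mp_{ks}\le1+2M^{-1/2}. \tag{4.1}
$$

Color the current class by applying Lemma 4.3 to $(V_k\oplus U_k)$ with these probabilities. Adding the errors of the $r$ classes gives

$$
\Big\|V(J_s)-\sum_kp_{ks}V_k\Big\|\le M^{-3/2},\qquad\Big\|U(J_s)-\sum_kp_{ks}U_k\Big\|\le M^{-3/2}.
$$

The second bound and (4.1) give $\|U(J_s)\|\le2/M$. This controls the mass that color $s$ loses by being inadmissible, because

$$
\sum_k\beta_{ks}V_k\preceq\sum_{i\in J_s}\sum_kH_{ik}^2V_k=U(J_s).
$$

Multiply (4.1) by $V_k$ and sum over $k$. We obtain $\|M\sum_kp_{ks}V_k-V(J)\|\le2M^{-1/2}$, and hence

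$$
\|MV(J_s)-V(J)\|\le3M^{-1/2}\le\epsilon/2. \tag{4.2}
$$

*Step 3: from short columns to small norms.* Fix $s$, and let $t_k$, $k\in J_s$, be the columns of $T_{J_s}$. Only admissible colors were used, so $\|t_k\|^2=\beta_{ks}\le M^{-1/2}$. Also $\sum_kt_kt_k^\top\preceq rI$. Together with (4.2) and $\nu\le M^{-5}$, this shows that

$$
\Big(\frac M2V_k\oplus\frac1rt_kt_k^\top\Big)_{k\in J_s}
$$

is $2M^{-1/2}$-small.

Apply Lemma 4.3 with $Q$ equal probabilities. Its error is at most $3\sqrt2\,QM^{-1/4}\le\epsilon/(4Q)$. Each resulting set $S$ thus satisfies

$$
\|QMV(S)-MV(J_s)\|\le\frac\epsilon2,\qquad\|T_S\|^2\le\Big\|\sum_{k\in S}t_kt_k^\top\Big\|\le\frac{2r}Q\le\frac{\epsilon^2}{16}.
$$

The first bound and (4.2) give $\|RV(S)-V(J)\|\le\epsilon$. The second gives $\|H_S\|\le\epsilon/2+2\|T_S\|\le\epsilon$. ∎

### 4.3. Simultaneous sampling and interpolation

**Theorem 4.6.** *There is an absolute constant $C_1\ge1$ with the following property. Let $m$ be a power of two, and let $(V_i)_{i\in[N]}$ be $1/(C_1m)$-small. Let $0\preceq P\preceq I$ be an $N\times N$ matrix with $P_{ii}\ge C_1/m$ for all $i$. Then $[N]$ splits into $m$ sets $S$ with*

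$$
\|mV(S)-V([N])\|\le\frac12,\qquad P_S\succeq\frac4m\,I. \tag{4.3}
$$

*Proof.* As in [7], we first reduce the norm of the blocks and then pave.

Let $\eta=10^{-6}$. Take $R$ and $\nu$ from Proposition 4.5 for $\epsilon=\eta/4$, and put $C_1=\max\{R,1/\nu\}$. Since $P_{ii}\le1$, we have $m\ge R$, so $q=m/R$ is a power of two. Set $\alpha=\eta/q$. As $\eta R\ge8$, we have $8/m\le\alpha\le C_1/m$.

Multiply $P$ on both sides by $\operatorname{diag}(\sqrt{\alpha/P_{ii}})\preceq I$. The result is a positive semidefinite contraction with constant diagonal $\alpha$. The lower bound in (4.3) for this matrix implies the same bound for $P$. We may therefore assume that $P_{ii}=\alpha$.

Write $P$ as the Gram matrix of vectors $u_i$. The family $(V_i\oplus u_iu_i^\top)$ is $2\alpha$-small, and $42\sqrt{2q\alpha}<1/4$. Lemma 4.4 gives $q$ sets $J$ with

$$
\|qV(J)-V([N])\|\le1/4,\qquad\|P_J\|\le2/q .
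$$

On each $J$, the matrix $H=\frac q2(P_J-\alpha I)$ has zero diagonal and norm at most one. The family $(\frac q2V_i)_{i\in J}$ is $\nu$-small. Proposition 4.5 splits $J$ into $R$ sets $S$ with

$$
P_S\succeq\Big(\alpha-\frac{2\epsilon}q\Big)I=\frac\alpha2I,\qquad\|mV(S)-qV(J)\|\le2\epsilon .
$$

These bounds imply (4.3). ∎

### 4.4. A randomized version

**Proposition 4.7.** *Let $\delta$ and $\Gamma$ be as in Theorem 3.5, and let $m\le N$. Let $(V_i)_{i\in[N]}$ be a $2/(\Gamma m)$-small family of matrices of size at most $N+1$. Let $0\preceq P\preceq I$ satisfy $P_{ii}\ge\Gamma/m$. Then rule (3.7) is well defined, and with probability at least $1-\delta$ all its blocks satisfy (4.3).*

*Proof.* The rule is invariant under diagonal scaling, so we may again assume that $P_{ii}=\alpha:=\Gamma/m$. Then $\sum_iP_{ik}^2\le\alpha$. Put

$$
\beta_{kj}=\alpha^{-1}\sum_{i\in S_j,\ i<k}P_{ik}^2 .
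$$

Block $j$ is admissible for $k$ exactly when $\beta_{kj}\le20/m$. Since $\sum_j\beta_{kj}\le1$, fewer than $m/20$ blocks are inadmissible. The conditional probabilities $p_{kj}$ of the rule satisfy

$$
1-\frac m{20}\beta_{kj}\le mp_{kj}\le\frac{20}{19}. \tag{4.4}
$$

We use the matrix Freedman inequality [25]. Consider a symmetric matrix martingale of size $n$ that starts at zero and has increments of norm at most $a$. The probability that its norm reaches $t$, while its predictable quadratic variation has norm at most $s^2$, is at most $2n\exp\big(-\frac{t^2/2}{s^2+at/3}\big)$.

Put $\tau=\Gamma/80$ and fix $j$. Let $Z_k\succeq0$ have size at most $N+1$, be determined before step $k$, and satisfy $\|Z_k\|\le v/\tau$. Apply the inequality to the increments $(\mathbf 1_{k\in S_j}-p_{kj})Z_k$, with $s^2=v^2/\tau$ and $t=v/20$. Outside an event of probability $2(N+1)e^{-\tau/1000}$,

$$
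\Big\|\sum_kp_{kj}Z_k\Big\|\le v\quad\Longrightarrow\quad\Big\|Z(S_j)-\sum_kp_{kj}Z_k\Big\|\le\frac v{20}. \tag{4.5}
$$

We use (4.5) four times for each $j$. The total failure probability is at most $16N^2e^{-\tau/1000}=\delta$.

The first two uses are for $V_k$ and for $U_k=\alpha^{-1}\sum_iP_{ki}^2V_i$, both with $v=2/m$. They give $\|U(S_j)\|\le2/m$. Since $\sum_k\beta_{kj}V_k\preceq U(S_j)$, inequality (4.4) then yields $\|mV(S_j)-V([N])\|\le1/5$.

Let $T$ be the strictly upper triangular part of $P$. Dyadic splitting of the indices writes $T$ as a sum of $\lceil\log_2N\rceil$ contractions, so $\|T\|\le\tau$. For the third use, take the outer products of the rows of $T$, with $v=\alpha\tau$. Their norms are at most $\alpha$, and the premise of (4.5) holds because $2\tau^2/m\le\alpha\tau$. Let $T^{(j)}$ be $T$ with the rows outside $S_j$ set to zero. We obtain $\|T^{(j)}\|^2\le2\alpha\tau$.

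The $k$th column $t_k$ of $T^{(j)}$ is determined before step $k$, and $\|t_k\|^2=\alpha\beta_{kj}$. For the fourth use, take $Z_k=t_kt_k^\top$ if $j$ is admissible for $k$, and $Z_k=0$ otherwise, with $v=20\alpha\tau/m$. The preceding bound gives $\|\sum_kp_{kj}Z_k\|\le4\alpha\tau/m$. Hence

$$
\|T_{S_j}\|^2=\|Z(S_j)\|\le5\alpha\tau/m=\alpha^2/16 .
$$

Thus $P_{S_j}\succeq\frac\alpha2I\succeq\frac4mI$. ∎

## 5. Proofs

*Proof of Lemma 2.1.* For $u\in\mathbb R^N$, let $W=\operatorname{diag}(e^{u_i})$ and

$$
\Psi(u)=\log\det(I+\Phi W)-t\sum_iu_i=\log\sum_{S\subseteq[N]}\det(\Phi_S)\,e^{\sum_{i\in S}u_i}-t\sum_iu_i .
$$

All principal minors are positive. Keeping only $S=\{i:u_i>0\}$ shows that $\Psi(u)\ge\min\{t,1-t\}\|u\|_1-C$ for a constant $C$. So $\Psi$ attains its minimum. Its partial derivatives are $\ell_i(W)-t$, and they vanish there. ∎

*Proof of Proposition 2.3.* By (2.4), the matrix $K_j=mW_{S_j}^{1/2}\Phi_jW_{S_j}^{1/2}$ is at least $I/(2A)$. So the diagonal entries of $K_j(K_j+I)^{-1}$ lie in $[1/(3A),1]$. These entries equal $mw_i\langle\phi_{x_i},(L_j+I)^{-1}\phi_{x_i}\rangle_\phi$, where $L_j=m\sum_{k\in S_j}w_k\phi_{x_k}\otimes\phi_{x_k}$. By (B1) and (2.2), they are within a factor two of $m\ell_i(W)$. ∎

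*Proof of Theorems 3.1 and 3.5.* Put $C_0=2C_1$. In the span of the $\phi_{x_i}$, let

$$
v_i=\sqrt{w_i}\,(L_W+I)^{-1/2}\phi_{x_i},\qquad V_i=(v_i\otimes v_i)\oplus\frac1N .
$$

Then $V([N])\preceq I$ and $\operatorname{tr}V_i=\ell_i(W)+1/N$. Apply Theorem 4.6, or Proposition 4.7 for Theorem 3.5, to this family and $P=P_{W'}$. The scalar component of the first bound in (4.3) gives (B0). The other component gives

$$
\big|\,|f|_j^2-|f|_W^2\,\big|\le\tfrac12\|f\|_{\phi,W}^2,
$$

and hence (B1).

For (B2), consider the linear map

$$
\mathcal D(X)=\bigoplus_j\theta_j^{-1}X_{S_j}-X .
$$

It preserves positive semidefiniteness. Indeed, writing $X$ as a Gram matrix reduces this to $\|\sum_jz_j\|^2\le\sum_j\theta_j^{-1}\|z_j\|^2$, which holds because $\sum_j\theta_j=1$.

We have $K_{W'}\succeq P$, $P\preceq I$ and $P_{S_j}\succeq\frac4mI\succeq2\theta_jI$. Therefore

$$
\mathcal D(K_{W'})\succeq\mathcal D(P)\succeq2I-I=I .
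$$

Multiplying on both sides by $(W')^{-1/2}$ gives (B2). ∎

From now on, put $B=\bigoplus_j\theta_j\Phi_j^{-1}$. The coefficient vector of $\overline{\mathcal I}y$ is $By$, and (B2) gives

$$
B\preceq\big(\Phi+(W')^{-1}\big)^{-1}\preceq W'. \tag{5.1}
$$

*Proof of Corollary 3.3.* Use Lemma 2.1 to choose weights with constant leverage scores $1/(C_0m)$ and $C_0/m$, and apply Theorem 3.1. Let $f\in\mathcal N_\phi$ have the vector of values $y$. By (2.1) and (5.1),

$$
\langle f,\overline Gf\rangle_\phi=y^\top By\le\langle f,\mathcal T_{W'}y\rangle_\phi=\|f\|_\phi^2-\langle f,(L_{W'}+I)^{-1}f\rangle_\phi .
$$

This is the left inequality in (3.4).

The function $h=f-G_jf$ vanishes on block $j$. By (2.3),

$$
\|h\|_\phi^2=\langle f,h\rangle_\phi\le\sqrt2\,\|(L_W+I)^{-1/2}f\|_\phi\,\|h\|_\phi .
$$

Thus $I-G_j\preceq2(L_W+I)^{-1}$. Averaging over $j$ gives the right inequality. ∎

*Proof of Theorem 3.2.* By (2.4) and (B0),

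$$
\|\mathcal I_jy\|_\phi^2=y_{S_j}^\top\Phi_j^{-1}y_{S_j}\le2A|y|_j^2 .
$$

Now use (B1), convexity, and the identity $\sum_j|y|_j^2=m|y|_W^2$. They give

$$
\|\mathcal I_jy\|_{\phi,W}^2\le6A|y|_j^2,\qquad\|\overline{\mathcal I}y\|_{\phi,W}^2\le12A|y|_W^2. \tag{5.2}
$$

(i) Put $\Xi=(\Phi+W^{-1})B$. By (2.1), $\mathcal T_W\Xi=\overline{\mathcal I}$. By (5.2), $|\Phi By|_W\le\sqrt{12A}\,|y|_W$. By (5.1), $\|W^{-1/2}BW^{-1/2}\|\le A$, so $|W^{-1}By|_W\le A|y|_W$. Finally, $A+\sqrt{12A}\le5A$.

(ii) Let $g=\mathcal T_Wy$, and let $e=y-g$ be its residual at the sites. The normal equations read

$$
\langle g,h\rangle_\phi=\sum_iw_ie_ih(x_i)\qquad(h\in\mathcal N_\phi).
$$

We use the duality argument familiar from rate doubling [24]. For $h=g-G_jg$, inequality (2.3) gives $|h|_W\le\|h\|_\phi$, and therefore

$$
\|h\|_\phi^2=\langle g,h\rangle_\phi\le|e|_W\|h\|_\phi .
$$

Hence $|g-G_jg|_W\le|e|_W$. At the sites we have $y-\overline{\mathcal I}y=e-\overline{\mathcal I}e+(g-\overline Gg)$. With (5.2), this yields

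$$
|y-\overline{\mathcal I}y|_W\le(2+\sqrt{12A})|e|_W\le6\sqrt A\,|e|_W .
$$

For the converse, let $c=By$ and $\bar e=y-\Phi c=(B^{-1}-\Phi)c$. By (B2),

$$
|W^{-1}c|_W^2=c^\top W^{-1}c\le A\,c^\top\bar e\le A\,|W^{-1}c|_W\,|\bar e|_W .
$$

Thus $|W^{-1}c|_W\le A|\bar e|_W$.

Let $Y=W^{-1}(\Phi+W^{-1})^{-1}$, so that $e=Yy$. Since $W^{1/2}YW^{-1/2}=(K_W+I)^{-1}$, both $Y$ and $I-Y$ are contractions for $|\cdot|_W$. Also $Y\Phi=(I-Y)W^{-1}$. It follows that

$$
e=Y\bar e+(I-Y)W^{-1}c,\qquad|e|_W\le(1+A)|\bar e|_W\le2A|\bar e|_W .
$$

(iii) Now $W=wI$, so (i) says that $\|\Xi\|\le5A$. Write $F(\mathcal T_Wy)=a^\top y$. The two variances in (3.3) are $\sigma^2\|\Xi^\top a\|^2$ and $\sigma^2\|a\|^2$, which proves (3.3).

Each risk is a squared bias plus a variance. Part (ii), applied to the values of $f^*$, compares the biases in both directions. Inequality (3.3), applied to the evaluations at the sites, bounds the variance of DKI. It remains to show that the variance of $f_{D,\lambda}$ is at most $36$ times that of $\overline f_D$.

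Up to a common factor, these variances are $\sum_y|\mathcal T_Wy|_W^2$ and $\sum_y|\overline{\mathcal I}y|_W^2$, where $y$ runs over any orthonormal basis of $\mathbb R^N$. Choose the basis of eigenvectors of the $\Phi_j$, extended by zero. Let $y$ be supported on $S_j$, with $mw\Phi_jy=\kappa y$. Then

$$
\mathcal T_Wy=\frac\kappa m(L_W+I)^{-1}\mathcal I_jy,\qquad\|\mathcal I_jy\|_\phi^2=\frac{|y|_j^2}\kappa .
$$

Suppose first that $\kappa\le2$. Since $|h|_W=\|L_W^{1/2}h\|_\phi$, the operator $(L_W+I)^{-1}$ does not increase $|\cdot|_W$. So $|\mathcal T_Wy|_W\le\frac2m|\mathcal I_jy|_W$.

Suppose next that $\kappa>2$. The upper bound in (B1) gives $|y|_j^2\le2|\mathcal I_jy|_W^2+|y|_j^2/2$, that is, $|y|_j\le2|\mathcal I_jy|_W$. For $g=\mathcal T_Wy$, formula (2.1) and (B1) give

$$
\|g\|_{\phi,W}^2=w\sum_{i\in S_j}y_ig(x_i)\le\frac1m|y|_j|g|_j\le\frac{\sqrt2}m|y|_j\|g\|_{\phi,W}.
$$

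In both cases, $|\mathcal T_Wy|_W\le\frac3m|\mathcal I_jy|_W\le6\theta_j|\mathcal I_jy|_W=6|\overline{\mathcal I}y|_W$. This completes the proof of (3.2). ∎

*Proof of Theorem 3.4.* (i) Put $W=W_\lambda$. The inequalities in $\mathcal E$ remain true with $\lambda$ in place of $\mu$. By (2.2) and (3.5),

$$
\ell_i(W_\lambda)\le\frac{2b\,n(\lambda)}N,\qquad\ell_i(W_\mu)\ge\frac{n(\mu)}{2bN}\ge\frac{4bC_0^2\,n(\lambda)}N .
$$

Leverage scores are less than one, so $N>4bC_0^2n(\lambda)$, and $m$ is well defined. Its definition gives (3.1) and $m\le N/C_0$. Theorem 3.1 supplies the partition.

On $\mathcal E$ we have $\|h\|_\rho^2\le2\lambda\|h\|_{\phi,W}^2$ for all $h\in\mathcal N_\phi$. With (2.3), this gives

$$
\|f-G_jf\|_\rho^2\le4\lambda\|f-G_jf\|_\phi^2\le4\lambda\|f\|_\phi^2\qquad(f\in\mathcal N_\phi), \tag{5.3}
$$

which bounds the bias. By (5.2), the Lagrange function $\chi_i$ of site $i$ within its block satisfies $\|\chi_i\|_\rho^2\le12Am/N$. The variance is therefore

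$$
\sigma^2\sum_j\theta_j^2\sum_{i\in S_j}\|\chi_i\|_\rho^2\le48A\sigma^2/m. \tag{5.4}
$$

(ii) We use Minsker's inequality [17]. Let $X_i$ be independent centered self-adjoint Hilbert–Schmidt operators with $\|X_i\|\le a$ and $\|\sum_i\mathbf EX_i^2\|\le s^2$. Then, for $t\ge s+a/3$,

$$
\mathbf P\Big(\Big\|\sum_iX_i\Big\|>t\Big)\le14\,\frac{\operatorname{tr}\sum_i\mathbf EX_i^2}{s^2}\exp\Big(-\frac{t^2/2}{s^2+at/3}\Big).
$$

Let $z_i=(L_\phi+\mu I)^{-1/2}\phi_{x_i}$ and $X_i=z_i\otimes z_i-\mathbf E\,z_i\otimes z_i$. Take $a=b\,n(\mu)$, $s^2=Na$ and $t=N/2$. We obtain

$$
\mathbf P(\mathcal E^c)\le14\,n(\mu)\exp\Big(-\frac{3N}{28\,b\,n(\mu)}\Big)\le\delta .
$$

On $\mathcal E$, the partition can be chosen measurably by taking the first balanced one in a fixed list. For a random function $h$, write $[h]=\big(\mathbf E\,\mathbf 1_{\mathcal E}\|h\|_\rho^2\big)^{1/2}$.

Put $e=f^*-f_\lambda$. The normal equations give $\lambda f_\lambda=\int e(x)\phi_x\,d\rho(x)$. For $h=f_\lambda-G_jf_\lambda$, inequality (5.3) yields

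$$
\|h\|_\rho^2\le4\lambda\langle f_\lambda,h\rangle_\phi=4\langle e,h\rangle_\rho,
$$

so $\|h\|_\rho\le4\|e\|_\rho$. By (5.2), $\|\overline{\mathcal I}e\|_\rho^2\le\frac{24A}N\sum_ie(x_i)^2$ on $\mathcal E$. Since $\overline{\mathcal I}f^*-f^*=\overline{\mathcal I}e-e-(f_\lambda-\overline Gf_\lambda)$, we conclude that

$$
[\overline{\mathcal I}f^*-f^*]\le(\sqrt{24A}+5)\|e\|_\rho\le10\sqrt A\,\|e\|_\rho. \tag{5.5}
$$

Together with (5.4) and $\mathbf P(\mathcal E)\ge1/2$, this proves the last assertion of the theorem.

For (3.6) we need a lower bound on the Tikhonov bias. We have

$$
\mathcal T_Wf^*-f_\lambda=(L_D+\lambda I)^{-1}\xi,\qquad\xi=\frac1N\sum_ie(x_i)\phi_{x_i}-\lambda f_\lambda .
$$

On $\mathcal E$, the $L^2$ norm of the left side is at most $2\|(L_\phi+\lambda I)^{-1/2}\xi\|_\phi$. The function $\xi$ is an average of independent centered terms. Therefore

$$
[\mathcal T_Wf^*-f_\lambda]^2\le\frac{4b\,n(\lambda)}N\|e\|_\rho^2\le\frac1{25}\|e\|_\rho^2,
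$$

where the last step uses (3.5) and the lower bound on $N$. The triangle inequality now gives

$$
[\mathcal T_Wf^*-f^*]\ge\Big(\frac1{\sqrt2}-\frac15\Big)\|e\|_\rho\ge\frac12\|e\|_\rho .
$$

With (5.5), this shows that $[\overline{\mathcal I}f^*-f^*]^2\le400A\,[\mathcal T_Wf^*-f^*]^2$. For the variances, apply (3.3) to point evaluations and integrate against $\rho$. Adding the two comparisons proves (3.6). ∎

## 6. Verifications for Kernels on Spheres

Suppose that a group acts transitively on $\mathcal X$ and preserves $\phi$ and $\rho$. Then $n_x(t)$ does not depend on $x$, so the first part of (3.5) holds with $b=1$. Only the growth of $n(t)$ has to be checked. In the three examples below, $\rho$ is the uniform measure.

**Example 1: Sobolev kernels.** Let $\phi$ be zonal on $\mathbb S^d$, with $\hat\phi_k\asymp(1+k)^{-2\gamma}$ and $2\gamma>d$. Then $n(t)\asymp t^{-d/(2\gamma)}$ for $t\le1$. So (3.5) holds for all small $\lambda$ with one fixed $A$.

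If $f^*\in H^s(\mathbb S^d)$ and $0<s\le2\gamma$, expansion in spherical harmonics gives $\|f^*-f_\lambda\|_\rho^2\le C\lambda^{s/\gamma}\|f^*\|_{H^s}^2$. Take independent uniform sites, $\lambda=N^{-2\gamma/(2s+d)}$ and $\delta=1/N$. For large $N$, Theorem 3.4(ii) gives

$$
\mathbf E\big[\|\overline f_D-f^*\|_\rho^2\,\big|\,\mathcal E\big]\le C\big(\|f^*\|_{H^s}^2+\sigma^2\big)N^{-2s/(2s+d)} .
$$

This is the minimax order. The range of $s$ includes discontinuous targets.

Quasi-uniform spherical designs of strength of order $N^{1/d}$ satisfy $\mathcal E$ for $\mu\ge CN^{-2\gamma/d}$, by [15, Theorem 4.3]. For these sites and $f^*\in\mathcal N_\phi$, Theorem 3.4(i) gives the order $N^{-2\gamma/(2\gamma+d)}$ with a balanced partition. The bound in [15] is $N^{-2\gamma/(6\gamma+d+2)}$.

**Example 2: mixed smoothness.** Take the $q$-fold tensor product of the preceding kernel on $(\mathbb S^d)^q$. The standard hyperbolic cross count gives

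$$
n(t)\asymp t^{-d/(2\gamma)}\log^{q-1}(1/t)\qquad(t\to0).
$$

Again (3.5) holds for all small $\lambda$ with a fixed $A$, so Theorem 3.4 applies. For $f^*\in\mathcal N_\phi$ we have $\|f^*-f_\lambda\|_\rho^2\le\lambda\|f^*\|_\phi^2$. Balancing $\lambda$ against $n(\lambda)/N$ bounds the conditional risk by a multiple of

$$
\big(N^{-1}\log^{q-1}N\big)^{2\gamma/(2\gamma+d)} .
$$

The power of $N$ does not depend on the number of factors.

**Example 3: high-dimensional spheres.** Let $\phi(x,x')=\sum_ka_k(x\cdot x')^k$ on $\mathbb S^d$. Assume that the coefficients $a_k\ge0$ do not depend on $d$, that $\bar a=\sum_ka_k$ is finite, and that infinitely many $a_k$ are positive. The Gaussian kernel of fixed width is an example.

Fix $p>0$, and choose $q>2p$ with $a_q>0$. The integral operator of $\phi$ dominates that of $a_q(x\cdot x')^q$. The latter has trace $a_q$, and its norm is at most

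$$
a_q\Big(\iint(x\cdot x')^{2q}\,d\rho\,d\rho\Big)^{1/2}\le a_q(2q/d)^{q/2}.
$$

Monotonicity of eigenvalues gives

$$
\frac{a_q}{t+a_q(2q/d)^{q/2}}\le n(t)\le\frac{\bar a}t .
$$

Put $A=16C_0^2\bar a/a_q$. For all large $d$, the lower bound is at least $a_q/(2t)$ whenever $t\ge d^{-p}/A$. Hence (3.5) and $n(\lambda)\ge1$ hold for all $\lambda\in[d^{-p},a_q/2]$. The sample size condition holds as soon as

$$
N\lambda\ge10A\bar a\log\frac{14A\bar a}{\lambda\delta}.
$$

In this range, (3.2) and (3.3) hold on $\mathcal E$, and (3.6) holds, all with constants independent of $d$, $N$, $\lambda$ and $f^*$.
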